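# Global convergence of damped shifted variable metric methods for smooth convex functions with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vlček and Lukšan proved global convergence of the shifted Broyden class for uniformly convex functions, provided that the relative shift parameter stays below a damping factor and above a positive constant. These two requirements can conflict during a run. We replace the constant by a fixed fraction of the damping factor. This can always be arranged, and it allows the shift to tend to zero. With Wolfe line searches and bounded update parameters, we prove convergence for smooth convex functions with a bounded level set. The result covers Broyden parameters in any bounded interval $[0,\overline\eta]$ and several limited-memory methods. The error in function value is $O(k^{-1/3})$, and it decreases R-linearly for uniformly convex functions. Better bounds hold for the shifted BFGS and DFP methods. For unit scaling and the usual initial matrix, no bound depends on the dimension.

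**Keywords**

Unconstrained minimization, shifted variable metric methods, limited-memory methods, global convergence, rate of convergence

## 1 Introduction

We study shifted variable metric (VM) methods, see [9], [10], for minimizing a differentiable function $f:\mathcal R^N\to\mathcal R$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The iterates are $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $k\ge1$, where

$$d_k=-H_kg_k,\qquad H_k=\zeta_kI+A_k, \tag{1.1}$$

$\zeta_k>0$ and $A_k$ is symmetric positive semidefinite. The stepsize $t_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{1.2}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We suppose that $g_k\ne0$ for all $k$, since otherwise the method stops.

The number $\zeta_{k+1}$ is controlled by a relative shift parameter $\mu_k\in(0,1)$. Let $\psi_k$ be the angle between $s_k$ and $y_k$, and let

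$$\chi_k=\sqrt{\zeta_ky_k^Ty_k/y_k^TH_ky_k}\in(0,1]$$

be the damping factor (denoted by $\varepsilon$ in [10]). The main theorem of [10], Theorem 2.8, gives $\liminf|g_k|=0$ for the shifted Broyden class with parameter $\eta\in[0,1]$. It requires that $f$ is uniformly convex with bounded Hessian and that

$$0<\underline\mu\le\mu_k\le\min(\overline\mu,\chi_k),\qquad\overline\mu<1. \tag{1.3}$$

Theorem 2.9 of [10] is its limited-memory counterpart.

Condition (1.3) is a hypothesis about the run, because no admissible $\mu_k$ exists once $\chi_k<\underline\mu$. It also excludes the main difficulty. The Schwarz inequality gives $\cos\angle(s_k,-g_k)\ge\chi_k\cos\psi_k$, so for these functions (1.3) implies a uniform angle condition, whatever update is used. To our knowledge, the journal version [11] resolves the conflict by also permitting $\mu_k=\underline\mu$ for a sufficiently small $\underline\mu$, and keeps both the positive lower bound and uniform convexity.

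We remove both restrictions. In place of $\mu_k\ge\underline\mu$ we require $\mu_k\ge\theta\chi_k$ with a constant $\theta>0$, and we assume that $f$ is smooth and convex with a bounded level set. Theorem 2.1 and its corollaries contain Theorems 2.8 and 2.9 of [10]. They also admit bounded values $\eta>1$ and give rates of convergence.

For unshifted methods, convergence on convex functions is due to Powell [8] for BFGS, and to Byrd, Nocedal and Yuan [2] for the restricted Broyden class without DFP. Ding, Jin, Yang and Zhou [3] recently proved the rate $O(1/k)$ for BFGS. The DFP method can fail even on uniformly convex functions [5]. In contrast, under the assumptions above we obtain $O(1/k)$ for the shifted DFP method.

The proofs in [2], [3], [8] rely on a bound for $\mathrm{Tr}\,H_k^{-1}$, which is not available when $\zeta_k$ may decrease. We use a potential function, in the spirit of [1], built from a regularized determinant of $A_k$, from $\zeta_k$ and from $g_k^TH_kg_k$. The new ingredient is Lemma 2.4, which shows that a sharp fall of $\zeta_k$ must be paid for by a smaller determinant or by a larger $g_k^TH_kg_k$.

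Section 2 contains the results and proofs. Section 3 states what remains open.

## 2 Shifted variable metric methods with damped shift

As in [10], we often drop index $k$ and write $+$ for $k+1$. We put $B=H^{-1}$ and

$$a=y^THy,\quad\bar a=y^TAy,\quad\hat a=y^Ty,\quad b=s^Ty,\quad c=s^TBs,\quad h=g^THg,$$

$$\sigma=\mu b/\hat a,\qquad\tilde s=s-\sigma y,\qquad\tilde b=\tilde s^Ty=(1-\mu)b.$$

Then $\chi^2=\zeta\hat a/a=1-\bar a/a$, $b^2\le ac$ and $(s^Tg)^2=ch$. Conditions (1.2) give

$$0<|s^Tg|\le b/(1-\varepsilon_2),\qquad|s^Tg|\le(f-f_+)/\varepsilon_1. \tag{2.1}$$

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

### 2.1 General expression of the update and assumptions

Let

$$v=\frac{\tilde s}{\tilde b},\qquad P=A-\frac{Ayy^TA}{\bar a},\qquad w=\frac{\bar av-Ay}{\sqrt{\bar a}},$$

with $P=A$ and $w=0$ if $\bar a=0$. Then $v^Ty=1$, $Py=0$, $w^Ty=0$, $0\preceq P\preceq A$ and

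$$P+ww^T=(I-vy^T)A(I-yv^T). \tag{2.2}$$

We consider updates

$$\zeta_+=\varrho\sigma,\qquad A_+=\varrho\tilde\varrho\,\frac{\tilde s\tilde s^T}{\tilde b}+F. \tag{2.3}$$

The shifted Broyden class is given by $\tilde\varrho=1$ and

$$F=\gamma(P+\eta ww^T), \tag{2.4}$$

where $\gamma>0$ is a scaling parameter. The values $\eta=0$ and $\eta=1$ give the shifted DFP and BFGS updates.

**Assumption 2.1.** *Function $f$ is convex and differentiable, the set $\mathcal L=\{x:f(x)\le f_1\}$ has finite diameter $R$, and there is $\overline G>0$ such that*

$$|\nabla f(x)-\nabla f(x')|^2\le\overline G\,(x-x')^T(\nabla f(x)-\nabla f(x')),\qquad x,x'\in\mathcal L.$$

For convex $f$, this inequality holds if $\nabla f$ is $\overline G$-Lipschitz on $\mathcal R^N$ ([6], Theorem 2.1.5). By averaging the Hessian along the segment, it also holds if $f$ has a continuous Hessian of norm at most $\overline G$ on $\mathcal L$.

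**Assumption 2.2.** *There is $\theta\in(0,1)$ such that the parameters $\mu_k\in(0,1)$ satisfy*

$$\theta\chi_k\le\mu_k\le\chi_k,\qquad1-\mu_k\ge\theta\sin\psi_k,\qquad k\ge1.$$

Condition (1.3) implies this with $\theta=\min(\underline\mu,1-\overline\mu)$. Unlike (1.3), Assumption 2.2 can always be met. It holds with $\theta=1/2$ for $\mu=\chi/2$. It also holds with $\theta=1/2$ for the rule $\mu=\chi/(1+\sin\psi)$ of Vlček and Lukšan [9], [11], if we take $\mu=1/2$ in the degenerate case where this rule gives $1$.

**Assumption 2.3.** *There are constants $0<\underline\varrho\le\overline\varrho$, $\overline\gamma\ge1$, $\overline\eta\ge0$ and $m\le N$ such that, for $k\ge1$,*

$$\underline\varrho\le\varrho_k\le\overline\varrho,\qquad0<\tilde\varrho_k\le\frac1{1-\mu_k},\qquad0\preceq F_k\preceq\overline\gamma\,(P_k+\overline\eta\,w_kw_k^T),\qquad\operatorname{rank}F_k\le m.$$

The bound on $\tilde\varrho$ admits $\tilde\varrho=1$ and all three balancing choices of [10], Section 2.4, namely $\mu/(1-\mu)$, $\chi$ and their geometric mean.

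We distinguish three cases, each with its own exponent $\tau$.

| Case | Additional condition | $\tau$ |
|---|---|---|
| I | none | $1/2$ |
| II | $F_k\succeq\underline\eta\,w_kw_k^T$ for all $k$, with a constant $\underline\eta>0$ | $1/4$ |
| III | $\overline\eta=0$ | $0$ |

The letter $C$ denotes positive constants, possibly different at each occurrence. They depend only on $\varepsilon_1,\varepsilon_2,\theta,\underline\varrho,\overline\varrho,\overline\eta,\overline\gamma^{\,m}$ and, in Case II, on $\underline\eta$.

### 2.2 Estimates for one iteration

In Lemmas 2.1–2.5 we consider method (1.1), (1.2), (2.3) under Assumptions 2.1–2.3.

Dividing $f$ by $\overline G$ and multiplying $\zeta_k,A_k,F_k$ by $\overline G$ changes neither the iterates nor the constants listed above. In the lemmas we therefore take $\overline G=1$, so that

$$\hat a\le b\le|s|^2. \tag{2.5}$$

Fix any nonincreasing sequence with $0<\phi_k\le|g_k|^2$, and define

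$$z=\min(1,\zeta),\quad\omega=\max(1,\zeta),\quad u=\frac h{\omega\phi},\quad p=\frac{(s^Tg)^2}{b\phi},\quad r=\frac{|s|^2}b,\quad\lambda=\min\Big(\frac{\omega c}b,\,r\Big).$$

The ratio $p$ measures the progress of the step, compare [3]. From $\zeta=z\omega$, $h\ge\zeta|g|^2$ and (2.5) we get

$$u\ge z,\qquad r\ge1,\qquad\lambda=\min(p/u,\,r). \tag{2.6}$$

Finally, let

$$M=(I+A)^{-1},\qquad D=\det(I+A_+)/\det(I+A).$$

**Lemma 2.1.** *We have*

$$b\,v^TMv\le16\lambda/\theta^2,\qquad\sqrt{\bar ac}/b\le|w^Tg|/\sqrt h+2. \tag{2.7}$$

**Proof.** The bound $\mu\le\chi$ gives

$$\sigma^2\hat a\le\zeta b^2/a\le\omega c. \tag{2.8}$$

Write $|x|_M^2=x^TMx$. We have $M\preceq I$, and $H\preceq\omega(I+A)$ gives $M\preceq\omega B$. Hence $|s|_M\le\sqrt{\omega c}$.

Since $bv-s=\frac\mu{1-\mu}\big(s-(b/\hat a)y\big)$ and $|s-(b/\hat a)y|=|s|\sin\psi$, Assumption 2.2 implies

$$|bv-s|\le\mu|s|/\theta. \tag{2.9}$$

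Thus $b|v|_M\le2|s|/\theta$, that is, $b\,v^TMv\le4r/\theta^2$.

If $\sin\psi\ge1/2$, then $1-\mu\ge\theta/2$, and (2.8) yields
$$b|v|_M=|s-\sigma y|_M/(1-\mu)\le4\sqrt{\omega c}/\theta.$$
If $\sin\psi<1/2$, then $|s|\le2b/|y|$, so $\mu|s|\le2\sigma|y|\le2\sqrt{\omega c}$. Now (2.9) yields $b|v|_M\le3\sqrt{\omega c}/\theta$. This proves the first inequality.

The second is trivial for $\bar a=0$, so let $\bar a>0$. By (2.8) and $\zeta|g|^2\le h$ we have $\sigma|y^Tg|\le b\sqrt{h/a}$. As $\tilde b\le b$, it follows that $|v^Tg|\ge\sqrt{ch}/b-\sqrt{h/a}$. Also $|y^TAg|\le\sqrt{\bar ah}$. Therefore

$$|w^Tg|\ge\sqrt{\bar a}\,|v^Tg|-\sqrt h\ge\sqrt h\,\big(\sqrt{\bar ac}/b-2\big).\qquad\square$$

For $\eta\ge0$ put

$$T(\eta)=I+\overline\varrho\,b\,vv^T+P+\eta ww^T,\qquad D(\eta)=\det T(\eta)/\det(I+A).$$

The evaluation of $D(1)$ below follows [10], Lemma 2.6, with $\zeta$ replaced by a constant.

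**Lemma 2.2.** *For $\eta\ge0$,*

$$D(\eta)\le D(0)+\eta D(1),\qquad D(0)\le D(1)\le C\lambda,\qquad\bar aD(0)\le Cb(1+\lambda).$$

**Proof.** Function $D(\eta)$ is positive, affine and nondecreasing. This gives the first inequality and $D(0)\le D(1)$.

Let $\xi=b\,v^TMv$, so that $\xi\le C\lambda$ by Lemma 2.1. From $A-AMA=MA=I-M$ we obtain

$$v^TMAy=1-v^TMy,\qquad\bar a-y^TAMAy=\hat a-y^TMy.$$

By (2.2), $T(1)=I+A-vy^TA-Ayv^T+(\bar a+\overline\varrho b)vv^T$. The determinant formula for a rank-two correction gives

$$\begin{aligned}D(1)&=(1-v^TMAy)^2+v^TMv\,(\overline\varrho b+\bar a-y^TAMAy)\\&=(v^TMy)^2+v^TMv\,(\overline\varrho b+\hat a-y^TMy)\le(1+\overline\varrho)\xi,\end{aligned}$$

where we used the Schwarz inequality and (2.5). For $\bar a>0$ the same formula gives

$$\bar aD(0)=(1+\overline\varrho\xi)(\hat a-y^TMy)+\overline\varrho b\,(1-v^TMy)^2.$$

Since $\hat a\le b$ and $(v^TMy)^2\le\xi$, the right-hand side is at most $Cb(1+\xi)$. $\square$

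The next lemma compares a general update with a member of the Broyden class, whose parameter is controlled by the growth of $h$. Tracking $h$ by means of an identity such as $Fy=0$ goes back to Powell [7].

**Lemma 2.3.** *We have $g^TFg\le h_+$, and there is $\eta\in[0,\overline\eta]$ such that*

$$D\le2\overline\gamma^{\,m}D(2\eta),\qquad\sqrt\eta\,|w^Tg|\le\sqrt{h_+}+\sqrt h. \tag{2.10}$$

**Proof.** Assumption 2.3 implies $Fy=0$. Hence $g^TFg=g_+^TFg_+\le h_+$.

Let $X=(F/\overline\gamma)^{1/2}$ and $Z=[P^{1/2},\sqrt{\overline\eta}\,w]$. Douglas's lemma [4] states that $XX^T\preceq ZZ^T$ implies $X=ZK$ for some matrix $K$ with $\|K\|\le1$. Write the last row of $K$ as $\alpha n^T$, with $|n|=1$ and $0\le\alpha\le1$. Then

$$X=Y+\sqrt\eta\,wn^T,\qquad\eta=\alpha^2\overline\eta,\qquad YY^T\preceq P.$$

Thus $\sqrt\eta\,|w^Tg|=|X^Tg-Y^Tg|\le\sqrt{h_+}+\sqrt h$.

The vector $e=Yn$ satisfies $ee^T\preceq P$, and

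$$F/\overline\gamma=YY^T+\sqrt\eta\,(ew^T+we^T)+\eta ww^T\preceq P+ee^T+2\eta ww^T.$$

By Assumption 2.3, $I+A_+\preceq I+\overline\varrho b\,vv^T+F$. Since $\operatorname{rank}F\le m$, we obtain

$$\det(I+A_+)\le\overline\gamma^{\,m}\det(I+\overline\varrho b\,vv^T+F/\overline\gamma)\le\overline\gamma^{\,m}\det\big(T(2\eta)+ee^T\big).$$

Finally, $ee^T\preceq T(2\eta)$ gives $e^TT(2\eta)^{-1}e\le1$. So the last determinant is at most $2\det T(2\eta)$. $\square$

**Lemma 2.4.** *We have $D\le C\lambda$. If $z_+<\underline z:=\min(1,\underline\varrho\theta/\sqrt2)$, then also*

$$D\le C\,\frac{z_+^2}z\Big(1+\lambda+\frac{u_+}u\Big). \tag{2.11}$$

*In Case II the term $\lambda$ can be omitted from (2.11). In Case III the term $u_+/u$ can be omitted.*

**Proof.** With $\eta$ from Lemma 2.3, Lemma 2.2 gives

$$D\le C\,(D(0)+\eta\lambda)\le C\lambda. \tag{2.12}$$

Let $z_+<\underline z$. Then $\omega_+=1$ and

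$$z_+=\zeta_+\ge\underline\varrho\theta\chi\,b/\hat a\ge\underline\varrho\theta\chi.$$

Hence $\chi^2<1/2$, that is, $\bar a>a/2$. Squaring the first of these inequalities and using (2.5), we get $z_+^2\ge\underline\varrho^2\theta^2\zeta b/a$. Together with $\phi_+\le\phi$, this yields

$$\frac{\omega b}{\bar a}\le C\frac{z_+^2}z,\qquad\frac{h_+}h=\frac{u_+\phi_+}{\omega u\phi}\le\frac{u_+}u. \tag{2.13}$$

By (2.7) and (2.10),

$$\eta\lambda\le\frac{\omega b}{\bar a}\cdot\frac{\eta\bar ac}{b^2}\le C\,\frac{\omega b}{\bar a}\Big(1+\frac{h_+}h\Big). \tag{2.14}$$

Lemma 2.2 gives $D(0)\le C(1+\lambda)\omega b/\bar a$. Inserting these bounds into (2.12) proves (2.11).

In Case III we have $\eta=0$, so (2.14) is not needed. In Case II we have $\underline\eta(w^Tg)^2\le g^TFg\le h_+$, so (2.14) holds with $\underline\eta$ in place of $\eta$. The claim then follows from $D\le C\lambda$ and (2.13). $\square$

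### 2.3 Global convergence of the shifted Broyden class methods

The initial matrix enters our bounds only through

$$k_0=\ln\det(I+\overline GA_1)+2\ln\max\big(1,\,1/(\overline G\zeta_1)\big).$$

**Lemma 2.5.** *Let $\Theta_k=p_kr_k^\tau$. Then $\sum_{i=1}^k\Theta_i\ge(k-k_0)/C$ for $k\ge1$.*

**Proof.** It suffices to find numbers $\Phi_k\ge1$ with $\ln\Phi_1\le k_0$ and

$$\Phi_+/\Phi\le1/4+C\Theta. \tag{2.15}$$

Indeed, (2.15) gives $\ln\Phi_+-\ln\Phi\le-1+4C\Theta$, and summation proves the lemma.

*Cases I and II.* Define

$$\Omega=\min(1,z^2u),\qquad\Phi=\Omega^{-4/9}\det(I+A).$$

Since $z\le1$ and $z\le u$,

$$z^3\le\Omega\le z^2u\le zu^2\le u^3. \tag{2.16}$$

In particular $\Phi\ge1$ and $\ln\Phi_1\le k_0$. We have to estimate $\Phi_+/\Phi=D\,(\Omega/\Omega_+)^{4/9}$. By Lemma 2.4 and (2.6),

$$D\le C\lambda,\qquad\lambda\le p/u,\qquad\lambda\le r. \tag{2.17}$$

Suppose first that $z_+\ge\underline z$ or $\Omega_+=1$. Then $\Omega_+\ge\underline z^3$. Since $\Omega^{4/9}\le\Omega^{1/3}\le u$, we get $\Phi_+/\Phi\le Cp$.

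Otherwise (2.11) applies, $\Omega_+=z_+^2u_+$ and $z_+^2\le\Omega_+^{2/3}$. Depending on the largest term in (2.11), one of three alternatives holds. In each we take a weighted geometric mean with (2.17) and then use (2.16).

(a) $D\le C\Omega_+/(zu)$. Then

$$D\le C\Big(\frac{\Omega_+}{zu}\Big)^{4/9}\Big(\frac pu\Big)^{4/9}r^{1/9}.$$

Since $\Omega\le zu^2$, we get $\Phi_+/\Phi\le C(pr^{1/4})^{4/9}$.

(b) $D\le C\Omega_+^{2/3}/z$. Then

$$D\le C\,\Omega_+^{4/9}z^{-2/3}(p/u)^{1/3}.$$

Since $\Omega^{4/9}\le\Omega^{1/3}\le(z^2u)^{1/3}$, we get $\Phi_+/\Phi\le Cp^{1/3}$.

(c) $D\le C\lambda\Omega_+^{2/3}/z$, which is needed only in Case I. Then

$$D\le C\,\Omega_+^{4/9}z^{-2/3}\lambda\le C\,\Omega_+^{4/9}(zu)^{-2/3}p^{2/3}r^{1/3}.$$

Since $\Omega^2\le z^2u\cdot zu^2=(zu)^3$, we get $\Phi_+/\Phi\le C(pr^{1/2})^{2/3}$.

As $r\ge1$, we always have $\Phi_+/\Phi\le C\max(\Theta^{1/3},\Theta)$. Young's inequality now gives (2.15).

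*Case III.* Here

$$D\le C\lambda,\qquad D\le C(1+\lambda)z_+^2/z,\qquad\lambda\le p/z.$$

The middle inequality is (2.11) if $z_+<\underline z$, and it follows from the first one otherwise. For a number $z_0\in(0,1]$ to be chosen, define

$$W(z)=\max(1/z,\,z_0/z^2),\qquad\Phi=W(z)\det(I+A).$$

Again $\Phi\ge1$ and $\ln\Phi_1\le k_0$. Note that $W(z)\ge\sqrt{z_0}\,z^{-3/2}$.

If $z_+\ge z_0$, the geometric mean of the two bounds on $D$ gives

$$DW(z_+)=\frac D{z_+}\le C\sqrt{\frac{\lambda+\lambda^2}z}\le C\Big(\frac{\sqrt p}z+\frac p{z^{3/2}}\Big)\le C\Big(\sqrt p+\frac p{\sqrt{z_0}}\Big)W(z).$$

If $z_+<z_0$, then

$$DW(z_+)=\frac{z_0D}{z_+^2}\le Cz_0\Big(\frac1z+\frac p{z^2}\Big)\le C(z_0+p)W(z).$$

These constants do not depend on $z_0$. Choose $z_0$ with $Cz_0\le1/4$ and use $C\sqrt p\le1/4+C^2p$. This gives (2.15) with $\Theta=p$. $\square$

**Theorem 2.1.** *Consider method (1.1), (1.2), (2.3) with any $\zeta_1>0$ and $A_1\succeq0$. Let Assumptions 2.1–2.3 hold, let $f^*=\min f$, and let $\tau=1/2$, $1/4$ or $0$ in Case I, II or III, respectively. Then $g_k\to0$, and for $k\ge\max(1,2k_0)$*

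$$f_{k+1}-f^*\le C\,\overline GR^2\,k^{-(1-\tau)/(1+\tau)}. \tag{2.18}$$

*If moreover $f(x)-\underline G|x|^2/2$ is convex for some $\underline G>0$, and $\kappa=\overline G/\underline G$, then for the same $k$*

$$f_{k+1}-f^*\le(f_1-f^*)\exp\Big(-\frac k{C\kappa^{1+\tau}}\Big). \tag{2.19}$$

**Proof.** We may take $\overline G=1$. Let $\Delta_k=f_k-f^*>0$. For $k\ge2k_0$, Lemma 2.5 gives

$$\sum_{i=1}^k\Theta_i\ge k/C \tag{2.20}$$

for every admissible sequence $\phi_i$.

Convexity implies $\Delta_i\le R|g_i|$, so $\phi_i=\Delta_i^2/R^2$ is admissible. By (2.1) and $|s|\le R$,

$$\Theta=\frac{(s^Tg)^2|s|^{2\tau}}{b^{1+\tau}\phi}\le CR^{2+2\tau}\frac{(\Delta-\Delta_+)^{1-\tau}}{\Delta^2}.$$

With $\nu=(1+\tau)/(1-\tau)\ge1$, this yields

$$\Theta^{1/(1-\tau)}\le CR^{2\nu}\frac{\Delta-\Delta_+}{\Delta^{\nu+1}}\le CR^{2\nu}\big(\Delta_+^{-\nu}-\Delta^{-\nu}\big).$$

By (2.20) and Jensen's inequality, $\sum_{i=1}^k\Theta_i^{1/(1-\tau)}\ge k/C$. Hence $k\le CR^{2\nu}\Delta_{k+1}^{-\nu}$, which is (2.18). Thus every cluster point of the iterates is a minimizer. Since $\mathcal L$ is compact and $\nabla f$ is continuous on it, $g_k\to0$.

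In the uniformly convex case, $r\le\kappa$ and $|g|^2\ge2\Delta/\kappa$. So $\phi_i=2\Delta_i/\kappa$ is admissible, and (2.1) gives

$$\Theta\le C\kappa^{1+\tau}\frac{\Delta-\Delta_+}\Delta\le C\kappa^{1+\tau}\ln\frac\Delta{\Delta_+}.$$

Summation and (2.20) prove (2.19). $\square$

Note that for $\overline\gamma=1$ and $A_1=0$, neither $C$ nor $k_0$ depends on $N$ or $m$. The method does not use the values $\overline G$, $\underline G$ or $R$.

**Corollary 2.1.** *Consider the shifted Broyden class (2.3), (2.4) with line search (1.1), (1.2), under Assumptions 2.1 and 2.2. Let $0<\underline\varrho\le\varrho_k\le\overline\varrho$, $0<\gamma_k\le\overline\gamma$ and $0\le\eta_k\le\overline\eta$. Then $g_k\to0$ and the following bounds hold. The last column applies to uniformly convex $f$ and bounds the number of iterations needed to reduce $f_1-f^*$ by a factor $\epsilon\in(0,1/2]$.*

| Method | $f_k-f^*$ | Iterations |
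|---|---|---|
| any $\eta_k\in[0,\overline\eta]$ | $O(k^{-1/3})$ | $2k_0+O(\kappa^{3/2}\ln(1/\epsilon))$ |
| $\inf\gamma_k\eta_k>0$, e.g. unscaled shifted BFGS | $O(k^{-3/5})$ | $2k_0+O(\kappa^{5/4}\ln(1/\epsilon))$ |
| shifted DFP | $O(k^{-1})$ | $2k_0+O(\kappa\ln(1/\epsilon))$ |

**Proof.** We may suppose $\overline\gamma\ge1$. Then Assumption 2.3 holds with $m=N$, and the three rows are Cases I, II and III of Theorem 2.1. $\square$

The hypotheses of [10], Theorem 2.8, imply those of this corollary.

### 2.4 Global convergence of limited-memory methods

Now let $A=UU^T$, where $U$ has at most $m$ columns. In our notation, the methods of [10], Theorem 2.9, are given by

$$F=\gamma\,(P-ee^T+qq^T),\qquad e=\frac{PBs}{\sqrt{s^TBPBs}},\qquad q=\alpha\sqrt\eta\,w+\beta e,\qquad\alpha^2+\beta^2\le1. \tag{2.21}$$

Indeed, the quantities in formula (2.38) of [10] are $\bar\delta=\bar a\,s^TBPBs$, $v_2=\sqrt{\bar a\bar\delta}\,e$ and $\hat w=\sqrt{\eta\bar a\bar\delta}\,w$. This family includes the methods SSBC, NSBC and DSBC, see [10], Corollary 2.1.

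By formula (2.23) of [10], the variationally-derived method VAR2 has

$$F=\gamma\,(I-vy^T)\,U\Pi U^T(I-yv^T), \tag{2.22}$$

where $\Pi$ is an orthogonal projector. In the starting iterations, and whenever one of these methods is undefined, an update (2.4) respecting the rank bound can be used.

**Corollary 2.2.** *Consider method (1.1), (1.2), (2.3) under Assumptions 2.1 and 2.2, with $\varrho_k$ and $\tilde\varrho_k$ as in Assumption 2.3. Let each $F_k$ have one of the forms (2.4), (2.21), (2.22), with $0<\gamma_k\le\overline\gamma$, $\overline\gamma\ge1$, $0\le\eta_k\le\overline\eta$ and $\operatorname{rank}A_{k+1}\le m$. Then the conclusions of Theorem 2.1 hold with $\tau=1/2$.*

**Proof.** In (2.21), the Schwarz inequality gives $ee^T\preceq P$ and $qq^T\preceq\eta ww^T+ee^T$. Hence $0\preceq F\preceq\gamma(P+\eta ww^T)$. In (2.22) we have $0\preceq F\preceq\gamma(P+ww^T)$ by (2.2). Finally, $0\preceq F\preceq A_+$ implies $\operatorname{rank}F\le m$. Thus Assumption 2.3 holds with $\max(1,\overline\eta)$ in place of $\overline\eta$. $\square$

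### 2.5 Failure under stronger damping

The lower bound $\theta\chi_k$ in Assumption 2.2 cannot be omitted. It cannot even be weakened to $\theta\chi_k^2$.

**Theorem 2.2.** *Let $f(x)=x^TGx/2$, $G=\operatorname{diag}(1,2)$, $x_1=(1,1)^T$, $\zeta_1=1$ and $A_1=0$. Consider (1.1), (2.3) with $\varrho_k=\tilde\varrho_k=1$, $F_k=0$ and $\mu_k=\theta\chi_k^2$. For every sufficiently small $\theta>0$ there are stepsizes satisfying (1.2) for which $\inf_k|g_k|>0$.*

**Proof.** Let $\theta\le1/2$, and choose $t_k$ so that $g_{k+1}^Td_k=\varepsilon_2g_k^Td_k$. Then $f_{k+1}-f_k=\frac12(1+\varepsilon_2)t_kg_k^Td_k$. Hence (1.2) holds and the gradients are bounded independently of $\theta$.

Put $n_k=s_k/|s_k|$, $\delta_k=-n_k^Tg_k>0$ and $\xi_k=\mu_k/\delta_k^2$. All constants in the $O$-terms below depend only on $\varepsilon_2$. In particular, $\delta_k=O(1)$.

Since $\zeta_{k+1}=\sigma_k\le\mu_k\le1/2$, update (2.3) gives

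$$H_{k+1}=\alpha_kn_kn_k^T+O(\mu_k),\qquad\alpha_k=1/(n_k^TGn_k)\in[1/2,1].$$

Thus $d_{k+1}=\alpha_k\varepsilon_2\delta_kn_k+O(\mu_k)$. Normalizing this vector, we obtain

$$|n_{k+1}-n_k|=O(\xi_k\delta_k),\qquad\delta_{k+1}\ge\delta_k\big(\varepsilon_2-O(\xi_k)\big).$$

For this function, $\cos^2\psi=(b/\hat a)(b/|s|^2)\ge1/2$. Therefore

$$\frac{a_{k+1}}{\hat a_{k+1}}\ge\frac{(n_k^Ty_{k+1})^2}{2\hat a_{k+1}}-O(\mu_k)\ge\frac14-O(\xi_k).$$

So there is $\xi^*>0$, depending only on $\varepsilon_2$, such that $\xi_k\le\xi^*$ implies

$$\delta_{k+1}\ge\varepsilon_2\delta_k/2,\qquad\mu_{k+1}=\theta\zeta_{k+1}\hat a_{k+1}/a_{k+1}\le8\theta\mu_k,\qquad\xi_{k+1}\le32\theta\xi_k/\varepsilon_2^2.$$

We have $\xi_1=\theta/5$. For small $\theta$, induction gives $\xi_k\le2^{1-k}\theta/5$, and hence $\sup_k|n_k-n_1|=O(\theta)$.

All vectors $x_k-x_1$ therefore lie in a closed convex cone with axis $-g_1=-(1,2)^T$ and opening angle $O(\theta)$. For small $\theta$ this cone does not contain $-x_1=-(1,1)^T$. Thus $\inf_k|x_k|>0$, and $|g_k|\ge|x_k|$ completes the proof. $\square$

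## 3 Concluding remarks

For the shifted DFP method, the bounds of Theorem 2.1 have the same order as the classical bounds for steepest descent and those of [3] for the unshifted BFGS method. In Cases I and II they are weaker, and we do not know whether the exponents $\tau=1/2$ and $\tau=1/4$ can be reduced to zero.

We make no claim for the type 1 method VAR1 of [10], or for runs in which a safeguard raises $\mu_k$ above $\chi_k$. No computational experiments were performed for this paper. Numerical results for the limited-memory methods can be found in [10].

## Bibliography

[1] R.H. Byrd, J. Nocedal: *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26 (1989) 727-739.

[2] R.H. Byrd, J. Nocedal, Y. Yuan: *Global convergence of a class of quasi-Newton methods on convex problems*, SIAM J. Numer. Anal. 24 (1987) 1171-1190.

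[3] L. Ding, Q. Jin, J. Yang, B. Zhou: *On the complexity of the BFGS method for smooth convex optimization without strong convexity*, arXiv:2608.16009, 2026.

[4] R.G. Douglas: *On majorization, factorization, and range inclusion of operators on Hilbert space*, Proc. Amer. Math. Soc. 17 (1966) 413-415.

[5] B. Liu, Z. Wang, Z. Wen, Y. Yuan, L. Zhang: *On the nonconvergence of the DFP method*, arXiv:2608.21708, 2026.

[6] Y. Nesterov: *Lectures on Convex Optimization*, 2nd ed., Springer, Cham, 2018.

[7] M.J.D. Powell: *On the convergence of the variable metric algorithm*, J. Inst. Math. Appl. 7 (1971) 21-36.

[8] M.J.D. Powell: *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in: Nonlinear Programming, SIAM-AMS Proc. 9, AMS, Providence, 1976, 53-72.

[9] J. Vlček, L. Lukšan: *New variable metric methods for unconstrained minimization covering the large-scale case*, Report V-876, Prague, ICS AS CR, 2002.

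[10] J. Vlček, L. Lukšan: *Additional properties of shifted variable metric methods*, Report V-899, Prague, ICS AS CR, 2004.

[11] J. Vlček, L. Lukšan: *Shifted limited-memory variable metric methods for large-scale unconstrained optimization*, J. Comput. Appl. Math. 186 (2006) 365-390.
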